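# Where Fair Service Becomes Tractable: A Sharp Stretch Threshold for Individually Fair Min-Sum-Radii

Claude

*Autonomous unpublished manuscript*

## Abstract

Service-aware individually fair minimum sum of radii (MSR) requires each point to lie within a personal distance bound of its assigned center. The known algorithm has cost factor $2+\varepsilon$ and service stretch 2, but its running time is exponential in the numbers of centers and outliers. We determine the stretch at which polynomial time suffices. Without outliers, we give a deterministic polynomial-time 39-approximation with at most $k$ centers and stretch 3, for arbitrary priorities. The stretch is optimal. At any smaller stretch, even with standard neighborhood radii, approximating the cost within $o(\log n)$ is NP-hard, and a factor $2^{(\log n)^{1-\varepsilon}}$ would contradict the Almost-Exponential Time Hypothesis. The algorithm extends to $\ell_p$ and top-$m$ norms of the radii and to min-sum-diameters. For any number of outliers, we obtain constant cost factor and constant stretch in polynomial time, violating neither budget.

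## 1 Introduction

Individual fairness gives each point $x$ a priority $\rho(x)$, usually the radius of its $\lceil n/k\rceil$-point neighborhood, and asks for a center within that distance (Jung et al., 2020; Mahabadi & Vakilian, 2020). For MSR, a cheap clustering may send a point past its nearest center. Anonymous (2026) therefore imposed the bound on the center that actually serves the point, and showed that this can raise the optimum by a factor linear in $k$.

That work achieves cost factor $2+\varepsilon$ and stretch 2 in time $(k/\varepsilon)^{O(k)}(k+1)^{k+z}n^{O(1)}$, where $z$ is the outlier budget. It also proves stretch 2 optimal for fixed-parameter tractable (FPT) algorithms. It gives no polynomial-time guarantee, although pointwise objectives have long had them. For example, individually fair $k$-median admits a constant cost factor at stretch 3 (Vakilian & Yalçıner, 2022).

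Polynomial-time MSR algorithms do not cover personal bounds. Unconstrained MSR has constant-factor approximations (Charikar & Panigrahy, 2001; Buchem et al., 2024) and now an approximation scheme (Grandoni et al., 2026). The closest result concerns one bound common to all points. In that case, Taziki & Vakilian (2026) obtain cost factor $3.504+\varepsilon$ at stretch 5, and cost factor $O(\varepsilon^{-1}\log n)$ at stretch $2+\varepsilon$.

The obstacle to stretch 3 is the center budget. Primal-dual pruning already routes a point along three hops, and merging the resulting clusters adds further hops. Our algorithm, *protect-and-merge*, does the merging in the middle of the pruning. It first chooses pivots that share little mass in a fractional solution. If there are $s$ pivots too many, it prunes until $s$ balls are selected, protects their pivots, and merges other pivots to save $s$ centers. Small overlap guarantees that cheap merges remain available. A ball displaced by a merge is no larger than any protected ball, so the protected balls pay for the displacement.

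Several ingredients are known. Scanning by priority goes back to Plesník (1987) and underlies the algorithm of Anonymous (2026). Quantile filtering is due to Lin & Vitter (1992). Pruning tight balls by decreasing radius and merging by cost per saved center come from Charikar & Panigrahy (2001). Taziki & Vakilian (2026) also use the latter.

### 1.1 Our contributions

**A polynomial-time constant approximation at stretch 3.** For arbitrary priorities and no outliers, we obtain cost factor 39 with at most $k$ centers (Theorem 8). To our knowledge, no polynomial-time constant approximation at a stretch below 5 was known even for a common bound.

**A matching lower bound on the stretch.** Below stretch 3, the cost is hard to approximate, by reductions from Set Cover and Densest Subgraph (Theorem 10). Hence the FPT guarantee of Anonymous (2026) has no polynomial-time counterpart unless $\mathrm P=\mathrm{NP}$. Under Almost-ETH, the logarithmic guarantee of Taziki & Vakilian (2026) does not extend to personal bounds either. For $z=0$, there are three regimes.

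| Stretch $t$ | Cost factor in polynomial time |
|---|---|
| $t<2$ | none, unless $\mathrm{W}[2]=\mathrm{FPT}$ (Anonymous, 2026) |
| $2\le t<3$ | at most $2k$; $\Omega(\log n)$ unless $\mathrm P=\mathrm{NP}$; above $2^{(\log n)^{1-\varepsilon}}$ under Almost-ETH |
| $t\ge 3$ | at most 39 |

**Extensions.** Stretch 3 also suffices for $\ell_p$ norms, top-$m$ norms, and diameters (Theorem 13). A different rounding handles any number of outliers in polynomial time, with both budgets preserved (Theorem 14). Its constants are large. We do not obtain stretch 3 for unbounded $z$, and we do not claim that 39 is optimal.

Section 2 sets up notation. Section 3 presents the algorithm, Section 4 the lower bound, and Section 5 the extensions.

## 2 Preliminaries

The input is an $n$-point metric $(P,d)$, budgets $k\ge1$ and $z\ge0$, and priorities $\rho:P\to\mathbb Q_{\ge0}$. Distances are rational. A fairness parameter $\lambda$ can be absorbed into $\rho$.

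**Definition 1** (Anonymous, 2026)**.** A solution discards at most $z$ points, chooses at most $k$ retained points as centers, and assigns each retained point $x$ to a center $\sigma(x)$. Centers are assigned to themselves. The radius of a center is the largest distance to a point assigned to it, and the cost is the sum of the radii. The solution has *stretch* $t$ if $d(x,\sigma(x))\le t\rho(x)$ for all retained $x$. We write $\mathrm{OPT}$ for the least cost at stretch 1.

All guarantees assume $\mathrm{OPT}<\infty$. For $z=0$, the *canonical* priority of $x$ is the least $r$ such that at least $\lceil n/k\rceil$ points, counting $x$, lie within distance $r$ of $x$.

Our constructions may open a center twice, or fail to assign a center to itself. We repair this by identifying coinciding centers and assigning each center to itself. This increases neither the cost, the stretch, nor the use of either budget.

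Let $\Delta\le\mathrm{OPT}$ be the largest radius in a fixed optimal solution. We try every pairwise distance as $\Delta$ and return the cheapest output. Every output will respect the budgets and the stretch bound, so we analyze cost only for the correct guess.

A *ball* is a pair $B=(c_B,r_B)$, where $c_B\in P$ and $r_B\le\Delta$ is a pairwise distance, possibly zero. We write
$$x\in B\iff d(x,c_B)\le\min\{r_B,\rho(x)\}.$$
Each optimal cluster lies in the ball with its center and radius. Fix a total order $\prec$ on $P$ along which $\rho$ is nondecreasing.

**Lemma 2.** *Let $u\preceq x$ both belong to a ball $B$, and let $d(u,c)\le\rho(u)$. Then $d(x,c)\le3\rho(x)$ and $d(x,c)\le2r_B+d(u,c)$.*

*Proof.* We have $d(x,c)\le d(x,c_B)+d(c_B,u)+d(u,c)$. The first two terms are at most $r_B$. All three are at most $\rho(x)$, since $\rho(u)\le\rho(x)$. □

## 3 The Protect-and-Merge Algorithm

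In this section, we take $z=0$ and round an optimal solution of the linear program
$$\min\sum_B r_By_B\quad\text{subject to}\quad\sum_{B\ni x}y_B\ge1\ \ (x\in P),\qquad\sum_By_B\le k,\qquad y\ge0.\tag{1}$$
Its value $L$ is at most $\mathrm{OPT}$. The *mass* of a family of balls is the sum of their $y$-values.

### 3.1 Pivots with small overlap

We first classify the points. Initially no ball has an owner. Scan $P$ in the order $\prec$ and apply the first applicable rule to the current point $x$.

1. If $x$ belongs to a short ball, *attach* $x$ to the owner of one such ball.
2. If the owned balls containing $x$ have mass at least $1/7$, *defer* $x$.
3. Make $x$ a *pivot*. It becomes the owner $o(B)$ of every unowned ball $B\ni x$. These balls have mass greater than $6/7$. Let $a_x$ be the largest radius such that those of radius at least $a_x$ have mass at least $1/7$. A ball owned by $x$ is *short* if its radius is at most $a_x$, and *long* otherwise.

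The long balls of each pivot have mass less than $1/7$. Let $Q$ be the set of pivots. For $V\subseteq Q$, define
$$\Psi(V)=\sum_By_B\max\{|B\cap V|-1,\,0\}.$$

**Lemma 3.** *For every $V\subseteq Q$, we have $\Psi(V)\ge|Q|-k-\frac27|Q\setminus V|$.*

*Proof.* The constraints of (1) give $\Psi(Q)\ge\sum_By_B(|B\cap Q|-1)\ge|Q|-k$.

A ball containing two pivots is owned by its first pivot. It is long, since otherwise its second pivot would have been attached. Now fix a pivot $p$ and consider the balls containing $p$ and another pivot. Those owned by an earlier pivot have mass less than $1/7$, because $p$ was not deferred. The others are long balls of $p$ and also have mass less than $1/7$. Deleting $p$ from any set of pivots therefore lowers $\Psi$ by at most $2/7$. □

### 3.2 Dual values in priority order

We next give each deferred point a ball whose radius can be paid for. For a long ball $B$, put
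$$E_B=\{o(B)\}\cup\{x\in B: x\text{ is deferred and }o(B)\prec x\}.$$
When a deferred point $x$ was scanned, all owned balls containing it were long. Hence the long balls with $x\in E_B$ have mass at least $1/7$.

Set $\alpha_p=a_p$ for each pivot and $\alpha_x=0$ for all other points, and write $\alpha(S)=\sum_{x\in S}\alpha_x$. Then $\alpha(E_B)\le r_B$ for every long ball. Process the deferred points in the order $\prec$. Raise $\alpha_x$, possibly by zero, until $\alpha(E_B)=r_B$ for some long ball with $x\in E_B$. Call one such ball the *witness* of $x$. At the end, let
$$K_B=\{o(B)\}\cup\{u\in E_B:\alpha_u>0\}.$$
Note that $K_B\subseteq B$ and that $o(B)$ is the only pivot in $K_B$.

**Lemma 4.** *If $B$ is the witness of $x$, then $\alpha(K_B)=r_B$ and $u\preceq x$ for all $u\in K_B$. Moreover, $\alpha(P)\le7L$.*

*Proof.* Once $x$ has been processed, $B$ is tight, so every later point of $E_B$ keeps value zero. Also $o(B)\prec x$. This proves the first claim.

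For the second, count only the owned balls with $r_B\ge a_{o(B)}$:
$$L\ \ge\ \frac17\sum_{p\in Q}a_p+\sum_{B\text{ long}}y_B\,(r_B-a_{o(B)})\ \ge\ \frac17\alpha(Q)+\sum_{x\text{ deferred}}\alpha_x\sum_{B:\,x\in E_B}y_B\ \ge\ \frac17\alpha(P).\qquad\square$$

### 3.3 Protecting and merging

We now choose centers. Let $s=\max\{|Q|-k,0\}$, and list the distinct witnesses by nonincreasing radius. To *test* a witness $B$ means to select it if $K_B$ is disjoint from $K_{B'}$ for every previously selected $B'$.

**Algorithm 1** Protect-and-Merge

1. **Protect.** Test witnesses in order until $s$ are selected or the list ends. Let $\tau$ be the largest radius of an untested witness, or 0 if there is none. Let $V$ be the set of pivots that own no selected ball.
2. **Merge.** Set $e=0$. While $e<s$, do the following.
   - Among balls with $|B\cap V|\ge2$, choose one minimizing $r_B/(|B\cap V|-1)$.
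   - Call $Z=B\cap V$ a *block* with *merge ball* $B$.
   - Add $|Z|-1$ to $e$ and remove $Z$ from $V$.
3. **Resume.** Go through the remaining witnesses in order. *Skip* those whose owner lies in a block, and test the others.
4. **Open.** For each pivot $p$, define $c(p)$ as follows. If $p$ lies in a block, use the center of its merge ball. If $p$ owns a selected ball, use that ball's center. Otherwise use $p$.
5. **Assign.** Send each pivot $p$, and every point attached to it, to $c(p)$. Let $x$ be deferred with witness $B$. If $B$ was skipped, send $x$ to $c(o(B))$. Otherwise send $x$ to the center of a selected ball $B'$ with $r_{B'}\ge r_B$ and $K_{B'}\cap K_B\ne\emptyset$.

Selected balls have distinct owners, none of which lies in a block, so Step 4 is unambiguous. The ball $B'$ in Step 5 exists: it is $B$ itself, or a ball that caused $B$ to fail its test.

### 3.4 Approximation and running-time analysis

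Finally, we check the center budget, the stretch, and the cost.

**Lemma 5.** *Step 2 always finds a ball. It forms at most $s$ blocks, and their merge balls have total radius at most $3L+\Delta$.*

*Proof.* Consider an iteration that starts with $e<s$. Every block satisfies $|Z|\le2(|Z|-1)$, so the existing blocks contain at most $2e$ pivots. Step 1 excluded at most $s$ others. By Lemma 3,
$$\Psi(V)\ge s-\tfrac27(s+2e)=\tfrac17(5s-4e)>0.$$
Thus some ball contains two points of $V$. Averaging over such balls with weights $y_B$ shows that the chosen ratio is at most $L/\Psi(V)\le7L/(5s-4e)$.

Each iteration increases $e$, so there are at most $s$ iterations. An iteration other than the last moves $e$ to some $e'<s$, and its ball has radius at most $(e'-e)\cdot7L/(5s-4e)$. These radii sum to at most
$$\int_0^s\frac{7L}{5s-4v}\,dv=\frac{7\ln5}{4}L\le3L.$$
The last merge ball has radius at most $\Delta$. □

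**Lemma 6.** *The output has at most $k$ centers and stretch 3.*

*Proof.* The pivots of a block share one center. So there are at most $|Q|-e\le|Q|-s\le k$ centers.

Each pivot $p$ either equals $c(p)$ or belongs to the ball that defines $c(p)$. Hence $d(p,c(p))\le\rho(p)$. For every other point $x$, we apply Lemma 2.

- If $x$ is attached to $p$, use the short ball that attached it and $u=p$.
- If the witness $B$ of $x$ was skipped, use $B$ and $u=o(B)$.
- If $B$ was tested, use $B$ and any $u\in K_B\cap K_{B'}$. Here $u\preceq x$ by Lemma 4, and $d(u,c_{B'})\le\rho(u)$ because $u\in B'$. □

**Lemma 7.** *The output costs at most $38L+\Delta$.*

*Proof.* Use the second bound of Lemma 2 in the same three cases. Short balls of $p$ have radius at most $a_p$, and skipped witnesses have radius at most $\tau$. There are three kinds of cluster.

- The cluster of a selected ball $B$ has radius at most $3r_B=3\alpha(K_B)$, since $a_{o(B)}\le r_B$.
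- The cluster of a block $Z$ with merge ball $B$ has radius at most $r_B+2\max\{\tau,\max_{p\in Z}a_p\}\le r_B+2\tau+2\alpha(Z)$.
- The cluster of any other pivot $p$ has radius at most $2a_p=2\alpha_p$.

The sets $K_B$, $Z$, and $\{p\}$ in this list are pairwise disjoint. By Lemma 5, the cost is at most $3\alpha(P)+2s\tau+3L+\Delta$.

If $\tau>0$, Step 1 selected $s$ balls of radius at least $\tau$ with disjoint sets $K_B$. Therefore $s\tau\le\alpha(P)$. Lemma 4 now bounds the cost by $35L+3L+\Delta$. □

**Theorem 8.** *For arbitrary priorities and $z=0$, a deterministic polynomial-time algorithm returns a solution with at most $k$ centers, stretch 3, and cost at most $39\,\mathrm{OPT}$.*

*Proof.* Combine Lemmas 6 and 7 with $L,\Delta\le\mathrm{OPT}$. There are at most $n^2$ guesses. Each needs one linear program with at most $n^3$ variables and polynomially many greedy steps. □

**Corollary 9.** *The same guarantees hold with $z$ outliers in time $n^{z}$ times a polynomial in the input size.*

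*Proof.* Try every outlier set and keep the priorities unchanged. □

## 4 The Factor-Three Service Lower Bound

In this section, we show that Theorem 8 fails at every smaller stretch. We use two known results.

1. For some constant $c_0>0$, it is NP-hard to approximate Set Cover on instances of size $N$ within $c_0\log N$ (Raz & Safra, 1997).
2. Almost-ETH states that 3SAT on $N$ variables has no $O(2^{N^{1-\delta}})$-time algorithm for any $\delta>0$. Assume this and fix $\varepsilon\in(0,1)$. Then no polynomial-time algorithm, given an $N$-vertex graph and an integer $\kappa$, distinguishes the case that the graph has a $\kappa$-clique from the case that every $\kappa$ vertices span at most $2^{-(\log N)^{1-\varepsilon}}\binom\kappa2$ edges (Manurangsi, 2026, Theorem 1).

**Theorem 10.** *Suppose a polynomial-time algorithm, on every feasible instance with canonical priorities and $z=0$, returns at most $k$ centers, stretch less than 3, and cost at most $\gamma(n)\,\mathrm{OPT}$.*

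*(a) For some constant $c>0$, taking $\gamma(n)=c\log n$ for large $n$ implies $\mathrm P=\mathrm{NP}$.*

*(b) For every fixed $\varepsilon\in(0,1)$, taking $\gamma(n)=2^{(\log n)^{1-\varepsilon}}$ contradicts Almost-ETH.*

Both parts use one construction. It builds on the gap between distances 1 and 3 familiar from $k$-supplier (Hochbaum & Shmoys, 1986). Start with an integer $h\ge1$, a set $A$ of *anchors*, and a set of *clients* partitioned into nonempty groups. Each client $x$ has a nonempty set $N(x)\subseteq A$. Add one *hub* to each group. Join each client to its hub and to the anchors in $N(x)$. Take shortest-path distances in this bipartite graph, truncated at 3.

Let $W$ be the total number of clients and hubs, and put $q=W+1$ and $k=|A|+h$. Replace each anchor by a *cloud* of $q$ copies, and add $hq-W$ further copies to one cloud. Points in the same cloud are at distance $\eta=1/(3|A|)$, and all other distances are inherited. The result is a metric on $n=kq$ points.

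The canonical rank is $q$. Cloud points therefore have priority $\eta$, and clients have priority 1. A hub has at most $W<q$ points at distance below 2 and a whole cloud at distance 2, so its priority is 2.

**Lemma 11.** *(i) If $A'\subseteq A$ meets $N(x)$ for every client outside at most $h$ groups, then $\mathrm{OPT}\le2|A'|+h+1$.*

*(ii) In a solution of stretch less than 3 and cost $w$, at most $h$ groups contain a center. Each client $x$ of another group is served from the cloud of an anchor in $N(x)$, or by a client $x'$ with $N(x')\cap N(x)\neq\emptyset$. At most $w$ centers serve such clients.*

*Proof.* For (i), open one point in each cloud to serve that cloud, and open the hubs of the exceptional groups to serve those groups. Send every other client to a cloud in $A'\cap N(x)$. Let each remaining hub follow one of its clients. All priorities are respected. Clouds in $A'$ have radius at most 2, open hubs have radius 1, and the other clouds contribute at most $|A|\eta<1$.

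For (ii), each cloud must contain a center because $3\eta\le1$. This leaves at most $h$ centers. A client in a group without a center is served from outside its group at distance 1 or 2. The stated possibilities are the only such points. Each center serving such a client has radius at least 1. □

Taking $A'=A$ shows that the constructed instance is always feasible.

*Proof of Theorem 10.* (a) Take two disjoint copies of a Set Cover instance with optimum $\kappa\ge1$. Sets are anchors, elements are clients, and $N(x)$ consists of the sets containing $x$. Each copy forms one group, and $h=1$. Lemma 11(i) gives $\mathrm{OPT}\le2\kappa+2\le4\kappa$.

In the algorithm's output, one group has no center. Its clients share no anchor with the other group, so they are served from clouds. Lemma 11(ii) yields a set cover of size at most $4\gamma(n)\kappa$. Since $n$ is polynomial in the size of the Set Cover instance, a small enough $c$ gives the claim.

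(b) Let $G=(U,F)$ have $m$ edges, and let $\kappa\ge2$. We may assume $m>\binom\kappa2$, as otherwise testing for a $\kappa$-clique is trivial. Put $A=U\times[m]$ and $h=m-\binom\kappa2$. For each edge $uv$, create a group with one client for each $a\in\{u,v\}\times[m]$. That client's only anchor is $a$.

If $G$ has a $\kappa$-clique $C$, apply Lemma 11(i) with $A'=C\times[m]$. This gives $\mathrm{OPT}\le3\kappa m$, so the output costs at most $3\gamma\kappa m$, where $\gamma=\gamma(n)$.

Conversely, suppose the output costs at most $3\gamma\kappa m$. At least $\binom\kappa2$ edges have no center in their group. Let $U'$ be their set of endpoints, so $|U'|\ge\kappa$. For each $a\in U'\times[m]$, some client of these groups has anchor $a$. Its center lies in the cloud of $a$ or is another client whose only anchor is $a$. These centers are distinct for distinct $a$, so Lemma 11(ii) gives $|U'|\le3\gamma\kappa$. The expected number of edges in a random $\kappa$-subset of $U'$ is therefore at least
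$$\binom\kappa2\frac{\kappa(\kappa-1)}{|U'|^2}\ \ge\ \frac1{18\gamma^2}\binom\kappa2.$$
As $n=|U|^{O(1)}$, we have $18\gamma^2<2^{(\log|U|)^{1-\varepsilon/2}}$ for large graphs. Comparing the output cost with $3\gamma\kappa m$ thus distinguishes Manurangsi's two cases with parameter $\varepsilon/2$. □

Between stretch 2 and 3, the hardness lies entirely in the cost, as Plesník's greedy rule shows.

**Proposition 12.** *For $z=0$, stretch 2 and cost at most $2k\,\mathrm{OPT}$ are achievable in polynomial time.*

*Proof.* Scan in the order $\prec$. Assign $x$ to an open center within distance $2\min\{\rho(x),\Delta\}$ if there is one, and open $x$ otherwise. For the correct $\Delta$, no two opened points share an optimal cluster. So there are at most $k$ centers, each of radius at most $2\Delta$. Discard guesses that open more. □

## 5 Extensions to Radius Norms, Diameters, and Outliers

In this section, we treat other objectives and then remove the exponential dependence on $z$.

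### 5.1 Radius norms and diameters

The top-$m$ norm is the sum of the $m$ largest radii. Each factor below is relative to the stretch-1 optimum of the objective concerned.

**Theorem 13.** *For $z=0$, stretch 3 with at most $k$ centers is achievable in polynomial time with cost factor $3\cdot18^{1/p}$ for the $\ell_p$ norm of the radii (for a fixed integer $p\ge1$), 54 for any top-$m$ norm, and 78 for the sum of diameters.*

*Proof.* Let $g$ be nondecreasing with $g(0)=0$. Let $R^*$ be the radius vector of a stretch-1 solution, with largest entry $\Delta$. Use the objective $\sum_Bg(r_B)y_B$ in (1), and call its optimum $L_g$. Set $\alpha_v=g(a_v)$ for each pivot $v$. Replace $r_B$ by $g(r_B)$ in the tightness condition and in the merge ratio.

The proofs above give $\alpha(P)\le7L_g$ and $s\,g(\tau)\le\alpha(P)$. They bound the total $g$-cost of the merge balls by $3L_g+g(\Delta)$. By the radius bounds in Lemma 7, a cluster of radius $R$ has $g(R/3)$ at most $\alpha(K_B)$, $g(r_B)+g(\tau)+\alpha(Z)$, or the value of its pivot, according to its kind. Hence
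$$\sum_ig(R_i/3)\le17L_g+g(\Delta)\le18\sum_ig(R_i^*).$$

For $\ell_p$, take $g(r)=r^p$. For top-$m$, use the standard threshold proxy (Chakrabarty & Swamy, 2019). Guess the $m$-th largest optimal radius $\theta$ and take $g(r)=\max\{r-\theta,0\}$. The output has norm at most $3(m\theta+\sum_ig(R_i/3))$, while the optimum equals $m\theta+\sum_ig(R_i^*)$.

Finally, a cluster containing its center has diameter between one and two times its radius. Theorem 8 thus gives factor 78 for diameters. □

### 5.2 Arbitrarily many outliers

**Theorem 14.** *For arbitrary priorities, $k$, and $z$, a deterministic polynomial-time algorithm returns at most $k$ centers and at most $z$ outliers, with stretch less than $10^4$ and cost at most $10^5\,\mathrm{OPT}$.*

We find three solutions that meet the budgets on average, represent them in one hierarchy, and round there. The first step is in the spirit of Carr & Vempala (2002). Trees were used for center problems with outliers by Chakrabarty et al. (2020) and Bajpai et al. (2021). We assume $\Delta>0$, since otherwise $n-z\le k$ and singletons suffice.

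**Lemma 15.** *In polynomial time, we can find a distribution on at most three stretch-3 solutions, which individually may violate the budgets, with all radii at most $3\Delta$. In expectation, it has at most $k$ centers, at most $z$ outliers, and cost at most $6\,\mathrm{OPT}$.*

*Proof.* Give each ball the integer size $\ell_B=\lceil kr_B/\Delta\rceil$. Guess the total size $M\le k^2$ of the optimal balls. Then $M\Delta/k\le\mathrm{OPT}+\Delta\le2\,\mathrm{OPT}$.

Given $f,w,\pi\ge0$, start from $\alpha=0$ and scan $P$ in the order $\prec$. Raise $\alpha_x$ until it equals $\pi$ or some ball $B\ni x$ has $\alpha(B)=f+w\ell_B$. In the latter case, one such ball is the witness of $x$. All points of positive value in this ball precede or equal $x$.

Go through the distinct witnesses by nonincreasing radius. Select each one that shares no point of positive value with an earlier selected one. Let $I$ be the selected family. By Lemma 2, giving each $B\in I$ radius $3r_B$ serves every point that has a witness at stretch 3. It also serves all points of selected balls. Discard the remaining points, and let $b$ be their number. They have value $\pi$ and lie in no selected ball. Thus
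$$f|I|+w\ell(I)+\pi b\ \le\ \alpha(P)\ \le\ fk+wM+\pi z,\tag{2}$$
where the second inequality sums over the optimal balls and outliers.

Maintain a list of the triples $(|I|,\ell(I),b)$ found so far. If no convex combination of them is coordinatewise at most $(k,M,z)$, linear programming gives $f,w,\pi\ge0$ under which every listed triple exceeds the right side of (2). The procedure then produces a new triple. (If it does not, we abandon the guess.) Only polynomially many integer triples are possible, so a suitable combination eventually exists.

Minimize the expected size subject to the two budget constraints. A basic optimum uses at most three triples. Its expected cost is at most $3M\Delta/k\le6\,\mathrm{OPT}$. □

Call these solutions $S_1,S_2,S_3$, repeating one if necessary, and let $\sigma_i$ be the assignment of $S_i$. Let $d_{\min}$ be the least positive distance. Define
$$b_0=0,\qquad b_j=54^{j-1}d_{\min}\ \ (j\ge1),\qquad D_j=52\,b_j.$$
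The *level* of a distance $r$ is the least $j$ with $b_j\ge r$. It satisfies $D_j\le2808\,r$. Let $J$ be the level of the largest radius in the three solutions. Represent $S_i$ by a set $T_i$ of *tokens*, with one token $(c,j)$ for each center $c$, where $j$ is the level of its radius. A token of level $j$ costs $D_j$.

**Lemma 16.** *In polynomial time, we can construct successively coarser partitions $\mathcal P_0,\dots,\mathcal P_J$ of $P$ with two properties. Parts of $\mathcal P_j$ have diameter at most $D_j$. If $S_i$ retains $x$ and $d(x,\sigma_i(x))$ has level $j$, then the part of $\mathcal P_j$ containing $x$ contains a token of $T_i$ of level at least $j$.*

*Proof.* Let $\mathcal P_0$ consist of singletons. To build $\mathcal P_j$, start from $\mathcal P_{j-1}$. A part *has color* $i$ if it contains a token of $T_i$ of level at least $j$. A part is *deficient* if it lacks some color $i$ but contains a point $x$ with $d(x,\sigma_i(x))$ of level $j$. In that case, the part containing $\sigma_i(x)$ has color $i$.

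In one round, each deficient part chooses one such $i$ and $x$ and draws an edge to the part containing $\sigma_i(x)$. Take a minimal set of these edges covering all non-isolated parts. This set is a forest of stars. Merge each star.

Every merged part has strictly more colors than some deficient part it absorbed, and unmerged parts are not deficient. So after $t$ rounds, every deficient part has at least $t$ colors. After three rounds no part is deficient.

A round changes a diameter bound $D$ to $3D+2b_j$. The final bound is $27D_{j-1}+26b_j\le D_j$. □

Let $\mathrm{cap}(x)$ be the largest $j\le J$ with $D_j\le8424\,\rho(x)$. A token $(c,j)$ *serves* $x$ if $c$ and $x$ share a part of $\mathcal P_{\min\{j,\mathrm{cap}(x)\}}$. This implies
$$d(x,c)\le\min\{D_j,\ 8424\,\rho(x)\}.\tag{3}$$
If $S_i$ retains $x$, then $d(x,\sigma_i(x))\le3\rho(x)$, so this distance has level at most $\mathrm{cap}(x)$. By Lemma 16, $T_i$ serves every point that $S_i$ retains.

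For $X\in\mathcal P_j$, an *$X$-plan* is a multiset of tokens located in $X$ with levels at most $j$. Its *gain* is the number of points $x\in X$ with $\mathrm{cap}(x)\le j$ that it serves.

**Lemma 17.** *Let $X\in\mathcal P_j$. Suppose a distribution on at most three $X$-plans has expected size $\mu$, expected cost $w$, and expected gain $g$. We can compute in polynomial time a distribution on at most two $X$-plans with expected size $\mu$ and expected gain at least $g$. Each has size $\lfloor\mu\rfloor$ or $\lceil\mu\rceil$ and cost at most $w+2D_j$.*

*Proof.* A distribution with the required sizes is nonempty with probability $\min\{1,\mu\}$. By Markov's inequality, the given distribution is nonempty with at most this probability. For $j=0$, it therefore suffices to place the required number of free tokens on the single point of $X$.

For $j\ge1$, lower all level-$j$ tokens to level $j-1$. This does not affect points of cap less than $j$, and such a point can only be served from its own child of $X$ in $\mathcal P_{j-1}$. Restrict the plans to each child.

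Now choose new probabilities for the restricted plans, separately for each child. Maximize the total expected gain of the children, subject to total expected size $\mu$ and total expected cost at most $w$. The original probabilities are feasible. This linear program has one constraint per child and two further constraints. So a basic optimum is deterministic on all but at most two children. Apply induction to those children.

If there are two, let $\phi_1,\phi_2$ be the fractional parts of their expected sizes. Draw $\xi$ uniformly from $[0,1]$. Use the larger plan of the first when $\xi<\phi_1$, and the larger plan of the second when $\xi>1-\phi_2$. In every case, the union of the children's plans has size $\lfloor\mu\rfloor$ or $\lceil\mu\rceil$ and cost at most $w+4D_{j-1}\le w+D_j$.

Whenever the union is nonempty, raise one token to level $j$, at an extra cost of at most $D_j$. All points of $X$ with cap $j$ are then served with probability $\min\{1,\mu\}$, which is at least their original probability. Finally, for each of the possible sizes, keep only an outcome of largest gain. The recursion visits each part at most once. □

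*Proof of Theorem 14.* The distribution on $T_1,T_2,T_3$ has expected size $\mu\le k$ and expected cost at most $2808\cdot6\,\mathrm{OPT}$. It serves at least $n-z$ points in expectation.

Treat the parts of $\mathcal P_J$ as children, and apply the linear program, induction, and coupling from Lemma 17, without lowering or raising tokens at this top step. Every outcome has at most $\lceil\mu\rceil\le k$ tokens, and some outcome serves at least $n-z$ points. Since $D_J\le2808\cdot3\Delta$, its cost is at most
$$2808\cdot6\,\mathrm{OPT}+4D_J\le2808\cdot18\,\mathrm{OPT}\le10^5\,\mathrm{OPT}.$$
Assign each served point to a token that serves it. Inequality (3) bounds both the radii and the stretch. The number of levels is polynomial in the input size, and hence so is the running time. □

## 6 Conclusion

Without outliers, and unless $\mathrm P=\mathrm{NP}$, service-aware individually fair MSR has a polynomial-time constant approximation exactly when the permitted stretch is at least 3. The corresponding FPT threshold is 2. With arbitrarily many outliers, polynomial time still suffices at a larger constant stretch. It remains to find the best cost factor at stretch 3, and to decide whether that stretch is attainable in polynomial time for unbounded $z$.
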